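# ON INTERIOR–POINT NEWTON ALGORITHMS AT NONREGULAR, STRICTLY COMPLEMENTARY SOLUTIONS OF DISCRETIZED STATE–CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicente proved q–quadratic convergence of an affine–scaling and two primal–dual interior–point Newton algorithms under regularity, strict complementarity, and second–order sufficiency. We remove regularity and weaken second–order sufficiency. Strict complementarity is kept, the Newton systems are unchanged, and no centrality condition is imposed. At a noncritical multiplier, each algorithm converges q–quadratically and uniformly from all nearby interior points if and only if the state equation satisfies a face condition, which is strictly weaker than regularity. Without this condition or any constraint qualification, a new choice of the fraction to the boundary gives every sequence converging to such a point an r–quadratic rate and q–order at least two. For two of the algorithms, the resulting estimate of the distance to the solution set is best possible. For three times continuously differentiable data, an error bound can replace noncriticality in the reduced primal–dual algorithm, for a set of starting points of density one.

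**Keywords.** Nonlinear programming, Newton's method, interior–point algorithms, affine scaling, primal dual, state constraints, dependent constraints, error bounds.

**AMS subject classifications.** 49M37, 90C30, 90C51

**1. Introduction.** This paper concerns the problem

$$\text{minimize } f(y,u)\quad\text{subject to}\quad C(y,u)=0,\quad y\ge 0,\quad u\ge 0, \tag{1.1}$$

with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and a discretized state equation $C(y,u)=0$ with $m$ components.

Vicente [15] studied three interior–point Newton algorithms for (1.1): affine scaling (AS), primal dual (PD), and reduced primal dual (RPD). His Theorems 4.1, 5.1, and 5.2 give a q–quadratic rate for sequences converging to a point that is regular, is strictly complementary, and satisfies the second–order sufficient conditions. Regularity means linear independence of the active constraint gradients, and it fails as soon as more than $n-m$ bounds are active. The rate of these algorithms in the singular case is left open in [15, Section 7].

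Our purpose is to answer this question when regularity is absent. Table 1.1 lists the results. The three theorems of [15] are special cases of Theorem 4.1 below.

TABLE 1.1. *Convergence results. All assume strict complementarity.*

| Result | Algorithms | Further assumptions | Conclusion |
|---|---|---|---|
| Theorem 4.1 | AS, PD, RPD, with the parameters of [15] | noncritical multiplier | uniform local q–quadratic convergence if and only if the face condition holds |
| Theorem 5.1 | AS, PD, RPD, with rule (5.1) | noncritical multiplier | convergence from nearby points outside a cusp; r–quadratic rate and q–order at least two |
| Theorem 6.1 | RPD, and PD with a common step length, with rule (5.1) and a summable gauge | error bound, $C^3$ data | the same rates, from starting points of density one |

The regular case is treated in [2], [3], and [19]. For dependent constraints, the closest earlier work is the following.

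- Ralph and Wright [11] proved superlinear convergence of a path–following method for monotone problems. Wright [17] extended the key step estimate to nonconvex programs. He assumes the Mangasarian–Fromovitz constraint qualification (MFCQ), strict complementarity, second–order sufficiency at all multipliers, and centrality of the iterates.
- Vicente and Wright [16] dispense with centrality under MFCQ, but perturb the coefficient matrix.
- Yamashita and Yabe [20] obtain quadratic convergence of a primal–dual method with its own barrier update and line search. They assume second–order sufficiency, strict complementarity, and bounded multiplier iterates.
- Tseng [14] used error bounds to analyze path–following methods at nonisolated solutions.

To our knowledge, no earlier work gives a necessary and sufficient condition for local quadratic convergence of the unmodified algorithms, or the best rate that they can attain when the condition fails.

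Strict complementarity is in general needed for superlinear convergence of unmodified interior–point steps [10]. It can be avoided by changing the scaling, in the case of simple bounds [7], [9], or by using different subproblems [4], [5], [8], [18]. We do not pursue such methods here.

Section 2 introduces the face condition, and Section 3 puts the three algorithms in a common form. Sections 4, 5, and 6 contain the three theorems. General nonlinear programs are discussed in Section 7, and Section 8 is a summary.

**2. Optimality conditions and the face condition.** Write $x=(y,u)$, $\ell(x,\lambda)=f(x)+\lambda^\top C(x)$, $J=C'(x)=(C_y\ \ C_u)$, and $H=\nabla^2_{xx}\ell(x,\lambda)$. The following assumptions of [15] hold throughout, on an open set containing $\{x\ge0\}$.

ASSUMPTIONS 2.1.

1. The functions $f$ and $C$ have Lipschitz continuous second derivatives.
2. The matrix $C_y(x)$ is nonsingular.

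For $w=(x,\lambda,z)$, let $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $e=(1,\dots,1)^\top$, and

$$F(w)=\big(\nabla_x\ell(x,\lambda)-z,\ \ C(x),\ \ XZe\big).$$

A Karush–Kuhn–Tucker (KKT) point is a zero of $F$ with $x,z\ge0$. We fix a KKT point $w_*$ that is *nondegenerate* (strictly complementary), that is, $x_*+z_*>0$. Let $\mathcal A=\{i:(x_*)_i=0\}$, let $\mathcal N$ be its complement, and let $J_*$ and $H_*$ be the values of $J$ and $H$ at $w_*$. Every zero of $F$ near $w_*$ is a KKT point with $x_{\mathcal A}=0$ and $z_{\mathcal N}=0$. We set

$$p=\|x-x_*\|,\qquad \delta=\text{the distance from $w$ to the set of KKT points}.$$

The notation $a\lesssim b$ means $a\le Kb$ for a constant $K$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, these constants and those in $O(\cdot)$ depend only on the problem, on $w_*$, and on the quantities $\kappa$ and $\psi$ introduced below. In particular, they do not depend on ratios between components of $x$ or $z$.

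DEFINITION 2.1 (see [8]). *The point $w_*$ is noncritical if*

$$J_*\xi=0,\quad \xi_{\mathcal A}=0,\quad (H_*\xi+J_*^\top\eta)_{\mathcal N}=0\qquad\Longrightarrow\qquad \xi=0 .$$

The three equations give $\xi^\top H_*\xi=0$, so second–order sufficiency implies noncriticality. By linear algebra, noncriticality is equivalent to

$$\|\xi\|\lesssim\|J_*\xi\|+\|\xi_{\mathcal A}\|+\|(H_*\xi+J_*^\top\eta)_{\mathcal N}\|\qquad\text{for all }\xi,\eta. \tag{2.1}$$

The next result is known [8]. We include its short proof.

PROPOSITION 2.1. *If $w_*$ is noncritical, then all KKT points near $w_*$ have primal part $x_*$, and $p\le\delta\asymp\|F(w)\|$ near $w_*$.*

*Proof.* Nondegeneracy gives $\|x_{\mathcal A}\|+\|z_{\mathcal N}\|\lesssim\|F(w)\|$. Moreover, $C(x)=J_*(x-x_*)+O(p^2)$ and

$$\nabla_x\ell(x,\lambda)=z_*+H_*(x-x_*)+J_*^\top(\lambda-\lambda_*)+O(p\|w-w_*\|).$$

Thus (2.1) yields $p\lesssim\|F(w)\|$, which proves the first claim and $p\le\delta$. It also gives $\|F(x_*,\lambda,z)\|\lesssim\|F(w)\|$. Since $F(x_*,\cdot,\cdot)$ is affine and has a zero, it has one within $O(\|F(w)\|)$ of $(\lambda,z)$. Hence $\delta\lesssim\|F(w)\|$. The reverse bound follows from Lipschitz continuity. □

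We now introduce the condition that will replace regularity.

DEFINITION 2.2. *The face condition holds at $x_*$ if, for all $x\ge0$ near $x_*$,*

$$C(x)\in\operatorname{span}\{\,i\text{-th column of }J_*\ :\ x_i>0\,\}.$$

At a regular point the columns indexed by $\mathcal N$ span $\mathbb R^m$, so the face condition holds. It holds for every affine state equation, because then $C(x)=J_*(x-x_*)$. It also holds for $C=y-u_1u_2$ at the nonregular point $(0,0,1)$. It is independent of MFCQ: for $C=y+u$ at the origin only the face condition holds, and for $C=y-u_1+(u_2-1)^2$ at $(0,0,1)$ only MFCQ holds.

The dependencies among the active constraints form the subspace

$$\mathcal L=\{\zeta\in\operatorname{range}J_*^\top:\ \zeta_{\mathcal N}=0\}.$$

A nonzero vector of $\mathcal L$ is *elementary* if its support is minimal. There are finitely many elementary vectors of unit norm. Every nonzero $v\in\mathcal L$ is a sum of at most $n$ elementary vectors, each of which has the signs of $v$ on its own support [12]. Normalizing the largest summand, we obtain a unit elementary vector $\zeta$ such that

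$$\zeta_iv_i\ge c\|v\|\qquad\text{for all }i\in\operatorname{supp}\zeta, \tag{2.2}$$

where $c>0$ depends only on $\mathcal L$.

Let $\zeta=J_*^\top\eta$ be elementary, with support $S\subset\mathcal A$. The vector $\eta$ is unique. We call $\zeta$ *flat* if $\eta^\top C(x)=0$ for all $x\ge0$ near $x_*$ with $x_S=0$.

The face condition says that $\eta^\top C(x)=0$ whenever $J_*^\top\eta$ vanishes on the support of $x$. By the decomposition above, it holds if and only if all elementary vectors are flat. For $x>0$ we measure its failure by

$$\chi=\chi(x)=\max\Big\{\frac{p^2}{\|x_S\|}\ :\ S\text{ is the support of an elementary vector that is not flat}\Big\},$$

with $\chi\equiv0$ when the face condition holds.

**3. The interior–point Newton algorithms.** The three algorithms can all be written in terms of the system

$$\begin{pmatrix}H&J^\top&-I\\ J&0&0\\ Z&0&X\end{pmatrix}\begin{pmatrix}s\\ \Delta\lambda\\ \Delta z\end{pmatrix}=-F(w)+\begin{pmatrix}0\\0\\ \mu e\end{pmatrix},\qquad \mu=\sigma\min_i x_iz_i, \tag{3.1}$$

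whose matrix is $F'(w)$. Define

$$z(x,\lambda)=\max\{\nabla_x\ell(x,\lambda),0\},\qquad \lambda(x,z)=-C_y(x)^{-\top}(\nabla_yf(x)-z_y).$$

A point $w$ with $x>0$ is *admissible* for AS if $z=z(x,\lambda)$, for PD if $z>0$, and for RPD if $z>0$ and $\lambda=\lambda(x,z)$.

ALGORITHM 3.1 (AS, PD, AND RPD).

1. Choose an admissible $w$.
2. While $F(w)\ne0$ do
   - 2.1 Choose $\sigma\in[0,1)$, with $\sigma=0$ in AS, and solve (3.1).
   - 2.2 Choose $\tau\in[\frac12,1)$. Set $\alpha=\tau/M$, where $M=\max_i\{1,-s_i/x_i,-\Delta z_i/z_i\}$. In AS the ratios $-\Delta z_i/z_i$ are omitted.
   - 2.3 Replace $w$ by $w^+$, where $x^+=x+\alpha s$ and
     - AS: $\lambda^+=\lambda+\Delta\lambda$, $\ z^+=z(x^+,\lambda^+)$;
     - PD: $\lambda^+=\lambda+\Delta\lambda$, $\ z^+=z+\alpha\Delta z$;
     - RPD: $z^+=z+\alpha\Delta z$, $\ \lambda^+=\lambda(x^+,z^+)$.

These are Algorithms 4.1, 5.1, and 5.2 of [15]. For AS, the scaling matrices of [15] satisfy $D^{-2}E=X^{-1}Z$, so eliminating $\Delta z$ from (3.1) gives [15, (4.3)]. For RPD, the $y$–rows of the first block of $F(x,\lambda(x,z),z)$ vanish identically. The other rows form the map $F_3(x,z)$ of [15], and eliminating $\Delta\lambda$ gives its Newton system [15, (5.14)].

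In each case $\|F(w)\|$ equals the norm of the residual used in [15]. The full–space and null–space matrices of [15] are nonsingular whenever $F'(w)$ is. The maps $z(\cdot,\cdot)$ and $\lambda(\cdot,\cdot)$ are locally Lipschitz and reproduce KKT points, so errors in $w$ are equivalent to errors in the independent variables of each algorithm. We consider infinite sequences only.

We write $\Delta=\|(s,\Delta\lambda,\Delta z)\|$ and $\hat w=(\hat x,\hat\lambda,\hat z)=w+(s,\Delta\lambda,\Delta z)$. As in [15], we usually require, for a fixed $\kappa>0$, that

$$\sigma\le\kappa\|F(w)\|. \tag{3.2}$$

This implies $\mu\le\kappa\|F(w)\|^2$. When $z_i>0$, the last block of (3.1) reads

$$\frac{s_i}{x_i}+\frac{\Delta z_i}{z_i}=\sigma_i-1,\qquad \sigma_i=\frac{\mu}{x_iz_i}\in[0,\sigma]. \tag{3.3}$$

PROPOSITION 3.1. *Let $w$ be admissible and near $w_*$, and consider any solution of (3.1). Then*

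$$x^+\ge(1-\tau)x,\qquad 1-\tau\le1-\alpha\le1-\tau+O(\Delta),\qquad \frac{\Delta}{1+\Delta}\lesssim\|w^+-w\|. \tag{3.4}$$

*If in addition (3.2) holds and $\Delta$ is small, then*

$$\|F(w)\|\lesssim\Delta,\qquad\|w^+-w\|\lesssim\Delta,\qquad\|F(w^+)\|\lesssim(1-\tau+\Delta)\Delta. \tag{3.5}$$

*Proof.* The bound on $x^+$ follows from the definition of $\alpha$. We have $\Delta z_i/z_i=O(\Delta)$ on $\mathcal A$ and $s_i/x_i=O(\Delta)$ on $\mathcal N$. With (3.3) this gives $1\le M\le1+O(\Delta)$. The bounds on $1-\alpha$ follow, and so does $\alpha\gtrsim1/(1+\Delta)$.

This proves the last bound in (3.4) for PD. In AS, each $\Delta z_i$ equals $0$ or $(Hs+J^\top\Delta\lambda)_i$, so $\Delta\lesssim\|(s,\Delta\lambda)\|$. In RPD, $C_y^\top\Delta\lambda=(\Delta z-Hs)_y$, so $\Delta\lesssim\|(s,\Delta z)\|$. Hence the bound holds in these cases too.

Under (3.2), system (3.1) gives $\|F(w)\|\lesssim\Delta+\|F(w)\|^2$. Therefore $\|F(w)\|\lesssim\Delta$ and $F(\hat w)=O(\mu+\Delta^2)=O(\Delta^2)$. Since $\hat z_{\mathcal A}>0$ and $\hat z_{\mathcal N}=O(\|F(\hat w)\|)$, both $z(\hat x,\hat\lambda)-\hat z$ and $\lambda(\hat x,\hat z)-\hat\lambda$ are $O(\Delta^2)$. Thus $w^+-\hat w=O((1-\alpha)\Delta+\Delta^2)$ in all three algorithms, and (3.5) follows. □

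**4. The condition that replaces regularity.** In the next two propositions $w_*$ is noncritical, $w$ is near $w_*$ with $x>0$ and $z\ge0$, and (3.2) holds. We denote by $d=x+s-x_*$ the primal error after a full step.

PROPOSITION 4.1. *Every solution of (3.1) satisfies $\|d\|\lesssim p(\delta+\Delta)+\mu$. If $\mathcal A\neq\emptyset$, then $\|d\|\lesssim p(\delta+\Delta)$.*

*Proof.* Let $(x_*,\bar\lambda,\bar z)$ be a KKT point nearest to $w$. From (3.3),

$$d_i=x_i(\sigma_i-\Delta z_i/z_i)=O\big(x_i(\delta+\Delta)\big),\qquad i\in\mathcal A. \tag{4.1}$$

The second block of (3.1) gives $Jd=J(x-x_*)-C(x)=O(p^2)$, so

$$J_*d=O(p^2+p\|d\|). \tag{4.2}$$

The first block is $\hat z=\nabla_x\ell(x,\lambda)+Hs+J^\top\Delta\lambda$. Inserting $\nabla_x\ell(x,\lambda)=\bar z+J_*^\top(\lambda-\bar\lambda)+H(x-x_*)+O(p^2)$, we get

$$\hat z-\bar z=Hd+J_*^\top(\hat\lambda-\bar\lambda)+O(p^2+p\Delta). \tag{4.3}$$

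For $i\in\mathcal N$ we have $\bar z_i=0$, $z_i\le\delta$, and $\hat z_i=(\mu-z_is_i)/x_i$. Hence

$$(\hat z-\bar z)_{\mathcal N}=O(\mu+\delta p+\delta\|d\|). \tag{4.4}$$

Apply (2.1) with $\xi=d$ and $\eta=\hat\lambda-\bar\lambda$. Since $p$, $\delta$, and $\|H-H_*\|$ are small, the terms in $\|d\|$ can be absorbed on the left, which proves the first bound. If $i\in\mathcal A$, then $\mu\le\sigma x_iz_i\lesssim\delta p$, which proves the second. □

The following estimate is the main tool. Its independence of the weights $x_i/z_i$ is a nonlinear counterpart of the boundedness of scaled projections, due to Dikin, Stewart [13], and Todd.

PROPOSITION 4.2. *If $\|w-w_*\|$ and $\chi(x)$ are sufficiently small, then $F'(w)$ is nonsingular and*

$$\Delta\lesssim\delta+\chi(x).$$

*Proof.* We first bound an arbitrary solution of (3.1). Put $\varepsilon=\delta(1+\Delta)$. By Proposition 4.1, $d$ and $s$ are $O(\varepsilon)$. By (4.3) and (4.4), the $\mathcal N$–part of $J_*^\top(\hat\lambda-\bar\lambda)$ is $O(\varepsilon)$. So this vector is within $O(\varepsilon)$ of some $v\in\mathcal L$. Using (4.3) and the injectivity of $J_*^\top$, we obtain

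$$\Delta z=v+O(\varepsilon),\qquad\Delta\lesssim\|v\|+\varepsilon. \tag{4.5}$$

Suppose that $v\ne0$, so that $\mathcal A\neq\emptyset$. Choose $\zeta=J_*^\top\eta$ as in (2.2), with support $S$. Since $z_i\asymp1$ on $S$ and $\sigma\lesssim\delta$, (4.1) gives, for a constant $c'>0$,

$$-\zeta^\top d=\sum_{i\in S}x_i\zeta_i\Big(\frac{\Delta z_i}{z_i}-\sigma_i\Big)\ge\|x_S\|_1\big(c'\|v\|-O(\varepsilon)\big). \tag{4.6}$$

If $\zeta$ is not flat, then (4.2) and Proposition 4.1 give

$$|\zeta^\top d|=|\eta^\top J_*d|\lesssim p^2(1+\Delta)\le\|x_S\|\,\chi\,(1+\Delta).$$

If $\zeta$ is flat, let $\varphi=\eta^\top C$, and let $x^\circ$ be $x$ with its $S$–components set to zero. Flatness gives $\varphi(x^\circ)=0$. It also gives $\partial_j\varphi(x^\circ)=0$ for $j\notin S$, because $x^\circ_j>0$. From $\varphi(x)+\nabla\varphi(x)^\top s=0$ and Taylor's formula,

$$\sum_{j\in S}\partial_j\varphi(x)\,d_j+\sum_{j\notin S}\partial_j\varphi(x)\,s_j=\nabla\varphi(x)^\top(x+s-x^\circ)=O(\|x_S\|^2).$$

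Here $\partial_j\varphi(x)=\zeta_j+O(p)$ for $j\in S$, and $\partial_j\varphi(x)=O(\|x_S\|)$ for $j\notin S$. With (4.1), it follows that

$$|\zeta^\top d|\lesssim\|x_S\|\big(p+p(\delta+\Delta)+\|s\|\big)\lesssim\|x_S\|\,\varepsilon .$$

In both cases (4.6) yields $\|v\|\lesssim(\delta+\chi)(1+\Delta)$, which is also true if $v=0$. By (4.5), $\Delta\lesssim(\delta+\chi)(1+\Delta)$. Hence $\Delta\lesssim\delta+\chi$ when $\delta+\chi$ is small.

It remains to prove nonsingularity. The determinant of $F'(x,\lambda,z+te)$ is a polynomial in $t$. It is nonzero for large $t$, since then $H+X^{-1}(Z+tI)$ is positive definite and $J$ has full row rank. So it is nonzero for all small $t>0$. The corresponding steps with $\sigma=0$ are bounded by the first part of the proof, and any limit of them as $t\downarrow0$ solves (3.1) at $w$ with $\sigma=0$. The solution set of this linear system is therefore nonempty and bounded. Hence $F'(w)$ is nonsingular. □

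THEOREM 4.1. *Let Assumptions 2.1 hold and let $w_*$ be a nondegenerate noncritical KKT point. Consider any one of AS, PD, and RPD, with parameters satisfying (3.2) and $1-\tau\le\kappa\|F(w)\|$. The following statements are equivalent.*

*(i) The face condition holds at $x_*$.*

*(ii) There are $r,K>0$ such that, for every admissible $w_0$ with $\|w_0-w_*\|\le r$ and every such choice of parameters, the iterates are well defined and converge to a KKT point $w_\infty$ with primal part $x_*$, and for all $k$*

$$\|w_k-w_*\|\le K\|w_0-w_*\|,\qquad \delta_{k+1}\le K\delta_k^2,\qquad\|w_{k+1}-w_\infty\|\le K\|w_k-w_\infty\|^2 .$$

*(iii) For every $\epsilon>0$ there is $r>0$ such that, at each admissible $w$ with $\|w-w_*\|\le r$, some such choice of parameters and some solution of (3.1) give $\|w^+-w_*\|\le\epsilon$.*

*Proof.* Assume (i), so that $\chi\equiv0$. By Propositions 2.1, 3.1, and 4.2, the iteration is defined at every admissible point near $w_*$, with $\|w^+-w\|\lesssim\delta$ and $\delta^+\lesssim\delta^2$. For small $r$, induction gives $\delta_{k+1}\le\delta_k/2$ and $\|w_k-w_0\|\lesssim\delta_0$, so the iterates stay where these estimates hold. They converge to a KKT point $w_\infty$, and

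$$\delta_k\le\|w_k-w_\infty\|\lesssim\sum_{j\ge k}\delta_j\le2\delta_k .$$

This proves (ii). Clearly (ii) implies (iii).

Assume (iii). If $\mathcal A=\emptyset$, then $x_*$ is regular and (i) holds, so let $\mathcal A\ne\emptyset$. Each $x>0$ near $x_*$ is the primal part of an admissible point that tends to $w_*$ as $x\to x_*$: give the independent dual variables the values $\lambda_*$ and $z_*+pe$. By (3.4), the steps provided by (iii) can be chosen so that $\Delta\to0$ as $x\to x_*$. Proposition 4.1 and (3.3) then show that every $x>0$ near $x_*$ has a vector $s$ with

$$C(x)+J(x)s=0,\qquad\|x+s-x_*\|\le p/4,\qquad|s_i|\le2x_i\quad(i\in\mathcal A). \tag{4.7}$$

Passing to limits, we obtain such an $s$ for every $x\ge0$ with $p\le r'$, for some $r'>0$. We take $r'$ so small that $p\le r'$ implies $x_{\mathcal N}>0$.

Let $\zeta=J_*^\top\eta$ be elementary with support $S$, and let $\varphi=\eta^\top C$. On the compact set $\mathcal K=\{x\ge0:\ x_S=0,\ p\le r'\}$ we have

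$$\varphi(x)=\zeta^\top(x-x_*)+O(p^2)=O(p^2).$$

So $h=|\varphi|/p^{3/2}$ is continuous on $\mathcal K$ if we set $h(x_*)=0$. Suppose that $h$ has a positive maximum at $x$, and take $s$ from (4.7). Then $x+ts\in\mathcal K$ for $0\le t\le\frac12$, and

$$\frac{d}{dt}\log h(x+ts)\Big|_{t=0}=-1-\frac32\,\frac{(x-x_*)^\top s}{p^2}\ge-1+\frac32\cdot\frac34>0 .$$

This contradicts maximality. Hence $\varphi=0$ on $\mathcal K$. Every elementary vector is therefore flat, and (i) holds. □

REMARK 4.1. *A sequence converging to $w_*$ eventually enters the ball in (ii). Thus the q–quadratic rates in Theorems 4.1, 5.1, and 5.2 of [15] remain valid with regularity replaced by the face condition and second–order sufficiency replaced by noncriticality. For affine state equations, regularity can simply be deleted.*

**5. Convergence without constraint qualifications.** When the face condition fails, $\chi$ must be kept small. This can be done through $\tau$ alone. The idea is related to the fast steps of [11], which are shortened so that centrality deteriorates at a controlled rate. Here no neighborhood of the central path is involved.

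A *gauge* is a nonincreasing function $\psi:(0,\infty)\to(0,\infty)$ with $\psi(t^2)\le2\psi(t)$ for small $t$. Iterating this inequality gives $\psi(t)\lesssim\log(1/t)$ for small $t$. Also, $t\lesssim t'$ implies $\psi(t')\le2\psi(t)$ for small $t$, because then $t^2\le t'$. We call $\psi$ *summable* if

$$\sum_{j\ge0}1/\psi(2^{-2^j})<\infty .$$

Constants are gauges. A gauge equal to $(\log\log(1/t))^2$ for small $t$ is summable. Our rule is

$$\tau=\max\{\tfrac12,\ 1-\Delta\,\psi(\Delta)\}. \tag{5.1}$$

THEOREM 5.1. *Let Assumptions 2.1 hold and let $w_*$ be a nondegenerate noncritical KKT point. Consider AS, PD, or RPD with (3.2) and (5.1), where $\psi$ is a gauge.*

*(a) There is $r>0$ such that, if $w_0$ is admissible, $\|w_0-w_*\|\le r$, and $\chi(x_0)\le r$, then the iterates are well defined and converge to a KKT point $w_\infty$ with primal part $x_*$.*

*(b) Let $\{w_k\}$ be a sequence as in (a), or any sequence of iterates converging to $w_\infty=w_*$. There are $q\in(0,1)$ and $K$, depending on the sequence, such that for all large $k$*

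$$\|w_k-w_\infty\|\le q^{2^k},\qquad\|w_{k+1}-w_\infty\|\le\big(\log(1/\delta_k)\big)^K\delta_k^2 .$$

*If $\psi$ is summable, then also*

$$\delta_{k+1}\le\|w_{k+1}-w_\infty\|\le K\psi(\delta_k)\,\delta_k^2 . \tag{5.2}$$

*Proof.* Put $\theta=\delta+\chi$ and $\rho=p/\min_{i\in\mathcal A}x_i\ge1$. If $\mathcal A=\emptyset$, then $\chi\equiv0$ and we put $\rho=1$. In both cases $\theta\le2\rho\delta$.

Suppose that $\|w-w_*\|$ and $\Delta$ are small, and let $\gamma=1-\tau=\Delta\psi(\Delta)$. Propositions 2.1 and 3.1 give $\delta\lesssim\Delta\lesssim\gamma$ and $\delta^+\lesssim\gamma\Delta$. If $\mathcal A\ne\emptyset$, then $x^+-x_*=(1-\alpha)(x-x_*)+\alpha d$, together with (3.4) and Proposition 4.1, gives

$$p^+\le(\gamma+O(\Delta))\,p,\qquad x^+\ge\gamma x .$$

In all cases, therefore,

$$\chi^+\lesssim\gamma\chi,\qquad\rho^+\le\big(1+O(1/\psi(\Delta))\big)\rho. \tag{5.3}$$

These two estimates do not require $\chi$ to be small.

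Now suppose that $\|w-w_*\|$ and $\theta$ are small. By Proposition 4.2 the step exists and $\Delta\lesssim\theta$. Hence, for a constant $K_0\ge1$,

$$\|w^+-w\|\lesssim\theta,\qquad\theta^+\lesssim\psi(\Delta)\theta^2,\qquad\theta^+\le K_0\theta^2\log(1/\theta). \tag{5.4}$$

For small $r$, induction gives $\theta_{k+1}\le\theta_k/2$ and $\|w_k-w_0\|\lesssim\theta_0$. This proves (a), with $\|w_k-w_\infty\|\lesssim\theta_k$.

For such a sequence, put $t_k=2K_0\theta_k\log(1/\theta_k)$. Since $t\log(1/t)$ is increasing for small $t$, (5.4) gives

$$t_{k+1}\le2K_0\cdot K_0\theta_k^2\log(1/\theta_k)\cdot2\log(1/\theta_k)=t_k^2 .$$

For small $r$, each of $\delta_k$, $\Delta_k$, and $\|w_k-w_\infty\|$ is thus at most $t_k\le t_0^{2^k}\le2^{-2^k}$. Next, (5.4) and $\delta_k\lesssim\Delta_k$ give

$$\|w_{k+1}-w_\infty\|\lesssim\theta_{k+1}\lesssim\rho_k^2\,\psi(\delta_k)\,\delta_k^2 .$$

By (5.3), $\rho_k$ grows at most geometrically in $k$. Since $2^k\lesssim\log(1/\delta_k)$, it is eventually bounded by a power of $\log(1/\delta_k)$. If $\psi$ is summable, then $\sum_k1/\psi(\Delta_k)<\infty$, so $\rho_k$ is bounded. This proves (b) for the sequences in (a).

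Finally, let $w_k\to w_*$ be any sequence of iterates. By (3.4), $\Delta_k\to0$. Hence $\gamma_k\to0$, and (5.3) gives $\chi(x_k)\to0$. A tail of the sequence therefore satisfies the hypotheses of (a). □

Since $\delta_k\le\|w_k-w_\infty\|$, part (b) gives q–order at least two. The condition $\chi(x_0)\le r$ holds outside the cusp $\{\min_{i\in\mathcal A}x_i<p^2/r\}$. In the independent variables, this cusp occupies a fraction $O(t)$ of the admissible points within distance $t$ of $w_*$.

We now show that neither the factor $\psi$ in (5.2) nor the change of rule can be avoided. Consider

$$\text{minimize }(u-1)^2\quad\text{subject to}\quad y-(u-1)^2=0,\quad y\ge0,\quad u\ge0. \tag{5.5}$$

The solution is $x_*=(0,1)$. Every $\lambda_*\in(0,1)$, with $z_*=(\lambda_*,0)$, gives a nondegenerate KKT point satisfying the second–order sufficient conditions.

PROPOSITION 5.1. *Let AS or RPD, with arbitrary $\sigma_k$ and $\tau_k$ allowed by Algorithm 3.1, generate for (5.5) a sequence that converges to such a point and has $u_k>1$ for all $k$.*

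*(a) We have $\sum_k\delta_k^2/\delta_{k+1}<\infty$. In particular, $\delta_k$ does not converge q–quadratically, and $\delta_{k+1}=O(\psi(\delta_k)\delta_k^2)$ can hold for a gauge $\psi$ only if $\psi$ is summable.*

*(b) For AS, the condition $1-\tau_k=O(\|F(w_k)\|)$ of [15] cannot hold along this sequence.*

*Proof.* Here $k$ is large and constants may depend on the sequence. Put $v=u-1$, $\hat v=v+s_u$, $t=\Delta\lambda$, and $g=z_u/(2u)\ge0$. In both algorithms $z_y=\lambda$ and $\Delta z_y=t$, so (3.1) gives

$$\lambda\hat y=\mu-ty,\qquad\hat y=2v\hat v-v^2,\qquad(1-\lambda+g)\hat v=(t+g)v+\frac{\mu}{2u}. \tag{5.6}$$

By (3.4), $\Delta\to0$ and $\alpha\ge\frac13$. Since $t,g,v\to0$, the third equation gives $v\hat v=o(v^2+\mu)$. The first two then give $ty=(1+o(1))(\mu+\lambda v^2)$. Consequently $t>0$ and $\hat y\le ty/2$. Also $\hat v\ge tv$, because $0<1-\lambda+g<1$. Hence

$$\frac{v^+}{v}\ge1-\alpha+\alpha t,\qquad\frac{y^+}{y}\le1-\alpha+\frac{\alpha t}{2}\le\frac{v^+}{v}-\frac t6 .$$

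For $\nu=y/v>0$ this yields $\nu-\nu^+\ge ty/(6v^+)$. Summing, we find that $y=O(v)$ and

$$\sum_k\frac{\mu_k+v_k^2}{v_{k+1}}<\infty. \tag{5.7}$$

In AS, $z_u=2(1-\lambda)v$. In RPD, $\hat z_u=(\mu-z_u(\hat v-v))/u\le\mu+z_uv$, so

$$\frac{z_u^+}{v^+}\le\frac{z_u}{v}\Big(1+\frac{v^2}{v^+}\Big)+\frac{\mu}{v^+},$$

and $z_u/v$ is bounded by (5.7). In both cases $\delta\asymp y+v+z_u\asymp v$, so the series in (a) converges.

It follows that $\delta_{k+1}\ge\delta_k^2$ for large $k$, so $\delta_k\ge2^{-2^{k+j}}$ for some $j$. If $\delta_{k+1}\lesssim\psi(\delta_k)\delta_k^2$, then $\sum_k1/\psi(\delta_k)<\infty$, and $\psi$ is summable by monotonicity. This proves (a).

For (b), we have $\mu=0$, so $\hat y<0$ and $t\asymp v/\nu$. The variable $y$ determines $M$, and hence $y^+=(1-\tau)y$. Suppose that $1-\tau\lesssim\|F(w)\|$. Then $1-\tau\lesssim v$, and (3.4) and (5.6) give

$$y^+\lesssim vy,\qquad v^2/\nu\lesssim v^+\lesssim v^2(1+1/\nu).$$

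By (5.7), $v^+/v^2\to\infty$, so $\nu\to0$. The displayed bounds also give $\nu^+\lesssim\nu^2$, so $\nu_k\le\exp(-c2^k)$ for some $c>0$. The numbers $l_k=\log(1/v_k)$ then satisfy $l_{k+1}\le2l_k-c2^k+O(1)$. Thus $l_k/2^k\to-\infty$, which contradicts $v_k\to0$. □

The first part of this proof shows that $u>1$ implies $u^+>1$ whenever $\|w-w_*\|$ and $\Delta$ are small. Theorem 5.1 therefore provides sequences to which Proposition 5.1 applies.

**6. Nonisolated solutions.** We now replace noncriticality by the error bound

$$\delta\lesssim\|F(w)\|\qquad\text{for all $w$ near }w_* . \tag{6.1}$$

Neither $x_*$ nor its multiplier need be isolated, and no sign condition is imposed on $H_*$.

We treat RPD, and the variant of PD that uses the common step length $\lambda^+=\lambda+\alpha\Delta\lambda$. Let $\omega$ denote the independent variables and $\Phi$ the residual. Thus $\omega=(x,z)$ and $\Phi=F_3$ in the first case, while $\omega=w$ and $\Phi=F$ in the second. In both cases

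$$\omega^+=\omega+\alpha\Delta\omega,\qquad\Phi'(\omega)\Delta\omega=-\Phi(\omega)+O(\mu).$$

Proposition 3.1 holds for the variant, with the same proof.

THEOREM 6.1. *Let Assumptions 2.1 hold, with $f$ and $C$ three times continuously differentiable. Let $w_*$ be a nondegenerate KKT point satisfying (6.1). Consider either of these two algorithms with (3.2) and (5.1), where $\psi$ is a summable gauge. There is an open set $\mathcal G$ of admissible starting points with the following properties.*

*(a) Among the admissible $\omega$ with $\|\omega-\omega_*\|<t$, the fraction by volume that lies in $\mathcal G$ tends to one as $t\downarrow0$.*

*(b) From every point of $\mathcal G$, the iterates are well defined, converge r–quadratically to a KKT point $w_\infty$, and satisfy (5.2).*

Step 1 of the proof recovers the manifold structure of calm solution sets, found by Behling and Iusem [1]. The use of a determinant to single out good directions follows Griewank [6], who studied linear convergence to singular roots.

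*Proof. Step 1: local coordinates.* The map $\Phi$ is twice continuously differentiable. By (6.1),

$$\operatorname{dist}(\omega,\Phi^{-1}(0))\asymp\|\Phi(\omega)\|\asymp\delta .$$

Let $\Pi$ be the orthogonal projector onto the range of $\Phi'(\omega_*)$. Put $a=\Pi\Phi(\omega)$, and let $b$ be the orthogonal projection of $\omega-\omega_*$ onto the kernel of $\Phi'(\omega_*)$. By the inverse function theorem, $(a,b)$ are $C^2$ coordinates near $\omega_*$. Write $\Phi=a+\Psi(a,b)$.

The derivative of $(I-\Pi)\Phi$ vanishes at $\omega_*$. Comparing $\omega$ with a nearest zero of $\Phi$, we get $\Psi=o(\delta)$ as $\omega\to\omega_*$. Hence $\|a\|\asymp\delta$ and $\Psi(0,b)=0$. It follows that, as $(a,b)\to0$,

$$\Psi_b(a,b)=B(a)+o(\|a\|), \tag{6.2}$$

where the square matrix $B(a)=\Psi_{ba}(0,0)a$ is linear in $a$. In these coordinates $\Phi'$ is block triangular, with diagonal blocks $I$ and $\Psi_b$. If the kernel is trivial, the conditions on $B$ below are void.

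*Step 2: the polynomial $\det B(a)$ is not identically zero.* Suppose that it is. For $\epsilon>0$, take the direction $\dot\omega$ with

$$\dot x=\epsilon z_*,\qquad\dot z_y=0,\qquad\dot z_u=u_*,$$

and with zero $\lambda$–part in PD. The ray $\omega(t)=\omega_*+t\dot\omega$ corresponds to a curve $w(t)=w_*+t\dot w+o(t)$. The $\lambda$–part of $\dot w$ is proportional to $\epsilon$, since $\lambda(x,z)$ does not depend on $z_u$.

Choose $b^\circ\neq0$ with $B(\Phi'(\omega_*)\dot\omega)b^\circ=0$. By (6.2), $\Phi'(\omega(t))$ maps the vector $(\partial\omega/\partial b)b^\circ$, evaluated at $\omega(t)$, to $o(t)$. Its image $\nu(t)$ under the derivative of $\omega\mapsto w$ satisfies $F'(w(t))\nu(t)=o(t)$ and $\nu(t)\to\nu\ne0$. Expanding $F'$ at $w_*$, we obtain

$$\nu\in\ker F'(w_*),\qquad F''(w_*)[\dot w,\nu]\in\operatorname{range}F'(w_*). \tag{6.3}$$

The kernel consists of the vectors $(\xi,\eta,\zeta)$ with

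$$\xi_{\mathcal A}=0,\qquad\zeta_{\mathcal N}=0,\qquad J_*\xi=0,\qquad H_*\xi+J_*^\top\eta=\zeta .$$

For $\nu'=(\xi',\eta',\zeta')$ in the kernel, substitution shows that the functional

$$(r_1,r_2,r_3)\ \mapsto\ \xi'^\top r_1+\eta'^\top r_2+\sum_{i\in\mathcal N}\frac{\xi_i'(r_3)_i}{(x_*)_i}-\sum_{i\in\mathcal A}\frac{\zeta_i'(r_3)_i}{(z_*)_i}$$

vanishes on the range of $F'(w_*)$. Apply it to $F''(w_*)[\dot w,\nu]$, where $\nu=(\xi,\eta,\zeta)$. The third block of this vector has components $\dot x_i\zeta_i+\dot z_i\xi_i$, so the result is

$$\xi_u'^\top\xi_u-\epsilon\,\zeta'^\top\zeta+\epsilon\,T(\nu,\nu'). \tag{6.4}$$

Here $\epsilon T=\xi'^\top r_1+\eta'^\top r_2$. The blocks $r_1$ and $r_2$ do not involve $\dot z$, so the bilinear form $T$ is independent of $\epsilon$. It vanishes when $\xi=\xi'=0$, because $r_2=\epsilon\,C''(x_*)[z_*,\xi]$.

Since $C_y$ is nonsingular, $\xi_u=0$ implies $\xi=0$ on the kernel. On the subspace where $\xi=0$ we have $\zeta=J_*^\top\eta$, so $\zeta'^\top\zeta$ is positive definite there. In a basis of the kernel whose last vectors span this subspace, (6.4) has the matrix

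$$\begin{pmatrix}P+O(\epsilon)&O(\epsilon)\\ O(\epsilon)&-\epsilon Q\end{pmatrix},$$

with $P$ and $Q$ positive definite (either block may be absent). The Schur complement is $-\epsilon Q+O(\epsilon^2)$, so the matrix is nonsingular for small $\epsilon$. But by (6.3), the form (6.4) vanishes for all $\nu'$, with $\nu\ne0$. This is a contradiction.

*Step 3: convergence.* For $\beta>0$, call an admissible point *$\beta$–good* if the smallest singular value of $B(a/\|a\|)$ exceeds $\beta$. Here $a\ne0$ because $XZe>0$. Constants and neighborhoods in this step may depend on $\beta$.

At a $\beta$–good point near $\omega_*$, (6.2) gives $\|\Phi'(\omega)^{-1}\|\lesssim1/\delta$. If $\bar\omega$ is a nearest zero of $\Phi$, then $-\Phi(\omega)=\Phi'(\omega)(\bar\omega-\omega)+O(\delta^2)$. Since $\mu=O(\delta^2)$, it follows that $\Delta\omega=O(\delta)$. By Proposition 3.1 and (5.1), $\Delta\asymp\delta$ and $1-\alpha\asymp\delta\psi(\delta)$. Taylor's formula now gives

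$$a^+=(1-\alpha)a+O(\delta^2)=(1-\alpha)\big(a+O(\|a\|/\psi(\delta))\big).$$

Therefore

$$\|w^+-w\|\lesssim\delta,\qquad\delta^+\lesssim\psi(\delta)\delta^2,\qquad\Big\|\frac{a^+}{\|a^+\|}-\frac{a}{\|a\|}\Big\|\lesssim\frac1{\psi(\delta)}. \tag{6.5}$$

As long as (6.5) applies, the argument following (5.4) gives $\|w_k-w_0\|\lesssim\delta_0$ and $\delta_k\le t_0^{2^k}$, where $t_0\lesssim\delta_0\log(1/\delta_0)$. If $t_0\le2^{-2^j}$, the total change of $a/\|a\|$ is at most a constant times $\sum_{i\ge j}1/\psi(2^{-2^i})$. This tends to zero as $j\to\infty$.

The smallest singular value of $B(a)$ is Lipschitz in $a$. By induction, there is thus $r_\beta>0$ such that all iterates from a $2\beta$–good point with $\|\omega_0-\omega_*\|<r_\beta$ are $\beta$–good and satisfy (6.5). They converge to a KKT point $w_\infty$ with $\|w_k-w_\infty\|\lesssim\delta_k$. Let $\mathcal G$ be the union of these sets of starting points over all $\beta>0$. Then $\mathcal G$ is open and (b) holds.

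*Step 4: density.* For small $t$, the admissible points in (a) form the set $\omega_*+tU$, where

$$U=\{\dot\omega:\ \|\dot\omega\|<1,\ \dot x_{\mathcal A}>0,\ \dot z_{\mathcal N}>0\}.$$

By Step 2, almost every $\dot\omega\in U$ has $\det B(\Phi'(\omega_*)\dot\omega)\ne0$. For such a direction, $a=t\Phi'(\omega_*)\dot\omega+o(t)$, so $\omega_*+t\dot\omega\in\mathcal G$ for all small $t$. Dominated convergence gives (a). □

**7. General nonlinear programming.** For AS and PD, the proofs of Theorems 4.1 and 5.1 use the nonsingularity of $C_y$ only through the full row rank of $J_*$. For these two algorithms, both theorems therefore hold for

$$\text{minimize } f(x)\quad\text{subject to}\quad C(x)=0,\quad x\ge0,$$

at any nondegenerate noncritical KKT point where the gradients of the equality constraints alone are linearly independent. The smoothness assumption is unchanged, and no partition into states and controls is needed.

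**8. Summary.** At a nondegenerate noncritical point, the face condition is necessary and sufficient for uniform local q–quadratic convergence of the three algorithms of [15]. Without it, tying $1-\tau$ to the norm of the step still gives an r–quadratic rate and q–order at least two. For AS and RPD, summability of $\psi$ is exactly what is needed to guarantee $\delta_{k+1}=O(\psi(\delta_k)\delta_k^2)$. For $C^3$ data, RPD and PD with a common step length attain this estimate under nondegeneracy and an error bound, from starting points of density one.

Two questions remain. We have not proved the lower bound of Proposition 5.1 for PD, and we do not know whether Theorem 6.1 holds for PD with a full step in $\lambda$.
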